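# Limits of Joint Network Topology Inference with Inexact Latent Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is gained by jointly inferring networks that are drawn from a shared graphon and seen only through graph signals. Each of $K$ unaligned graphs on $N$ nodes carries $r$ Gaussian stationary signals, whose covariance is a known, smooth, positive function, with positive derivative, of the adjacency matrix divided by $N$. If the latent points of the nodes are known exactly, the signals can be pooled, and a Lipschitz graphon can be estimated in cut distance with error $O(\sqrt{N/(N+Kr)}+N^{-1/2})$. We prove that this gain disappears once the latent points are rounded to any fixed grid. For $K$ polynomial in $N$, the minimax error is then of order $\sqrt{N/(N+r)}+N^{-1/2}$, which a single graph already attains. For arbitrary $K$ and $N,r\to\infty$, the minimax error under rounding vanishes if and only if $r/N+\log K/\log N\to\infty$. We also give the corresponding criterion for graphs of different sizes. The lower bounds come from an explicit pair of trigonometric graphons.

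## I. Introduction

Many networks cannot be measured directly and must be inferred from data on their nodes. When there are several related networks, one hopes that the data on each will help with the others, so that many sparsely measured networks can replace one that is measured at length.

Navarro and Segarra [1] pursued this idea for networks that have different sizes and no nodes in common. They model the graphs as samples of one graphon and estimate the graphs and the graphon together from stationary signals. Their basic formulation needs the latent point of every node, and their robust formulation accepts perturbed points. Their evidence for a statistical gain is experimental. In applications, a latent point is often known only through a coarse label, such as a brain region or a political party.

We determine how far any method can go in this situation, for Gaussian signals with a known filter and in the worst case over Lipschitz graphons. With exact latent points, one signal on each of $N^2$ graphs gives error $O(N^{-1/2})$. With rounded points, the error stays bounded away from zero even with $N$ signals on each of $N^{100}$ graphs.

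Under the model of Section III, we make four contributions.

1. We show that, for latent points rounded to a fixed grid, *polynomially many graphs give the same minimax rate as one graph* (Theorems 1 and 2). For $r=o(N^2)$, this also holds for recovering the adjacency matrices in cut norm (Corollary 1).
2. For graphs of different sizes whose numbers of nodes and signals diverge, we give a necessary and sufficient condition for uniformly consistent graphon estimation (Theorem 3).
3. We find the number of graphs needed to tell apart two graphons close to $1/2$ that agree on trees. It is a power of $N$ set by the cycles of the simplest subgraph that separates them. This result assumes no latent information, $r$ proportional to $N$, and a polynomial covariance function without real zeros (Theorem 4).
4. We extend the single-graph rate to smooth additive noise in the latent points when $r\ge N^{1+\Omega(1)}$ (Theorem 5).

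Section II gives background and Section III states the problem. Section IV presents the main theorems, and Section V the estimators that match the lower bounds. Section VI treats additive noise, and Section VII concludes. All proofs are in the appendices.

## II. Preliminaries

### A. Notation

The operator norm is $\|\cdot\|$. Total variation distance and Kullback–Leibler divergence are $\mathrm{TV}$ and $\mathrm{KL}$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the function $\phi$ below and on quantities declared to be fixed.

A simple graph $F$ has $v(F)$ nodes and $e(F)$ edges. Its *cyclomatic number* is
$$\operatorname{cyc}(F)=e(F)-v(F)+\#\{\text{components of }F\}.$$
This number does not increase when passing to a subgraph and does not change when edges are subdivided. We view a set of edges as a graph without isolated nodes. Finally, we write
$$\Delta(N,r)=\sqrt{\frac{N}{N+r}}+\frac1{\sqrt N}.$$

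### B. Graph Signal Processing

Let $S\in\{0,1\}^{N\times N}$ be the adjacency matrix of a simple graph, and let $A=S/N$, so that $\|A\|\le1$. Passing white noise through a graph filter gives a stationary signal, whose covariance is a function of $S$ [2]. We consider
$$x\sim\mathcal N(0,C),\qquad C=\phi(A),\tag{1}$$
where $\phi\in C^\infty([-1,1])$ satisfies $\phi>0$ and $\phi'>0$. Division by $N$ is the usual way to let one filter act on dense graphs of all sizes [4].

Examples are the filter $I+A/2$, for which $\phi(\lambda)=(1+\lambda/2)^2$, diffusion with $\phi(\lambda)=\exp(\lambda)$, and the Gaussian graphical model with $\phi(\lambda)=(1-\lambda/2)^{-1}$. White measurement noise adds a positive constant to $\phi$.

### C. Graphons

A kernel is a bounded symmetric measurable function on $[0,1]^2$, and a graphon is a kernel with values in $[0,1]$. To sample a graph from a graphon $W$, draw independent uniform latent points $\zeta_i\in[0,1]$ and then independent edges $S_{ij}\sim\mathrm{Bernoulli}(W(\zeta_i,\zeta_j))$ for $i<j$.

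The cut norm is $\|U\|_\square=\sup_{I,J}|\int_{I\times J}U|$. The cut distance $\delta_\square(U,U')$ is the infimum of $\|U-U'\|_\square$ over measure-preserving relabelings of $U'$. We identify a symmetric $N\times N$ matrix $M$ with its step kernel, so that $\|M\|_\square\le\|M\|/N$. The density of a simple graph $F$ in $U$ is
$$t(F,U)=\int\prod_{ij\in F}U(x_i,x_j)\,dx.$$

We use two facts from [5, Ch. 10].

- *Counting lemma.* If $|U|,|U'|\le1$, then $|t(F,U)-t(F,U')|\le4e(F)\,\delta_\square(U,U')$.
- *Inverse counting lemma.* For each $\delta>0$ there are $\xi>0$ and a finite set $\mathcal F$ of connected graphs such that any two graphons whose densities on $\mathcal F$ differ by at most $\xi$ are within cut distance $\delta$.

### D. Related Work

**Inference from graph signals.** Error bounds for jointly inferring graphs on a common node set appear in [3]. Schaub, Segarra, and Tsitsiklis [6] recover a block model from signals on one hidden graph. Roddenberry et al. [7] recover communities from one signal on each of many graphs that share their node labels. These works give upper bounds and do not treat unaligned graphs.

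**Graphon estimation.** For one observed graph, minimax rates are known in squared error [8] and in cut distance [9]. Sogan and Rebafka [10] prove consistency from a fixed number of observed, unaligned graphs when the degree function is strictly increasing. For one sparse graph, the parameters of a symmetric two-block model cannot be estimated consistently below the Kesten–Stigum threshold [11]. See [12] for graphon estimation above that threshold.

The closest work to Theorem 4 is that of Dan [13], who studies how many observed, unaligned graphs are needed for two-sample testing. The main example there is an Erdős–Rényi model against a planted partition, and the analysis also uses the fact that subgraphs with a leaf drop out. That pair is separated by triangles. Here no edge is observed, and we need pairs that resist any prescribed polynomial number of graphs.

**Proof techniques.** The comparison with an erasure channel in Lemma 2 is the information-percolation method of Polyanskiy and Wu [14]; see also [15]. Moment matching is a standard source of lower bounds [16], and rank-one kernels with equal moments appear in [17]. Generating covariance samples from a noisy matrix is in the spirit of average-case reductions such as [18]. Lemma 1 does this for nonlinear graph filters, which makes percolation applicable to stationary signals. Proposition 2 builds on the method of moments for networks [19] and on the link between kernel powers and subdivisions used in [20].

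## III. Problem Statement

Consider $K$ graphs with adjacency matrices $S^{(k)}$. The $k$-th graph has $N_k\ge2$ nodes and carries $r_k\ge1$ signals. Let $\mathcal L$ be the class of graphons that are $1$-Lipschitz in each variable.

**Problem 1.** *Estimate the graphon and the adjacency matrices from the signals under the following assumptions.*

- *(AS1) The graphs, including their latent points, are sampled independently from one unknown $W\in\mathcal L$.*
- *(AS2) For an integer $q\ge1$, we are given the rounded points $\bar\zeta_i^{(k)}=\lceil q\zeta_i^{(k)}\rceil/q$.*
- *(AS3) Given the graphs and latent points, the signals are independent and follow (1) with a known $\phi$.*

The case $q=1$ provides no latent information. Rounding is an instance of the bounded perturbations allowed in the robust formulation of [1, Sec. VI].

We write $P_W$ for the law of the data from one graph, that is, its signals and its observed points. The minimax risk is
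$$R=\inf_{\hat W}\ \sup_{W\in\mathcal L}\ \mathbb E\,\delta_\square(\hat W,W),$$
where $\hat W$ ranges over all kernel-valued estimators based on the data from all $K$ graphs.

## IV. Limits of Graphon-aided Joint Network Estimation

### A. Twin Graphons

For an integer $m\ge1$ and an amplitude $0<\epsilon\le1/8$, define
$$g_\pm(x)=\frac{\cos(2\pi x)\pm\cos(2\pi(2m+1)x)}2,\qquad W_\pm(x,y)=\frac12+\epsilon\,g_\pm(qx)\,g_\pm(qy).\tag{2}$$
Both graphons belong to $\mathcal L$ when $\epsilon\le1/(2\pi(m+1)q)$.

**Theorem 1.** *Fix $m\ge1$. There is $c_0=c_0(m,\phi)>0$ such that, for all $N,r,q$ and all $0<\epsilon\le c_0\Delta(N,r)$, a graph with $N$ nodes and $r$ signals satisfies*
$$\mathrm{TV}(P_{W_+},P_{W_-})\lesssim N^{-m/2},\qquad\text{while}\qquad\delta_\square(W_+,W_-)\gtrsim\epsilon.$$

**Proof of Theorem 1.** See Appendix A.

Increasing $m$ thus reduces the information in each graph by any desired power of $N$, and it costs only a constant factor in the separation.

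### B. Graphs of the Same Size

**Theorem 2.** *Fix $\kappa>0$, and let $N_k=N$ and $r_k=r$ for all $k$. For $N\ge N_0(\kappa,\phi)$, all $K\le N^\kappa$, and all $r$ and $q$,*
$$\min\Big\{\frac1q,\ \Delta(N,r)\Big\}\ \lesssim\ R\ \lesssim\ \min\Big\{\frac1q+\Delta(N,Kr),\ \Delta(N,r)\Big\}.$$
*In particular, $R\asymp\Delta(N,r)$ for fixed $q$. If the latent points are instead known exactly, the minimax risk is $O(\Delta(N,Kr))$.*

The two bounds also match whenever $1/q\ge\Delta(N,Kr)$. In that range, the optimal rate is attained either by treating the rounded points as exact or by discarding all graphs but one. Re-estimating the latent points jointly with the graphs can improve the worst-case error by at most a constant factor.

The limit carries over to the graphs themselves.

**Corollary 1.** *Fix $\kappa$ and $q$, and let $N\to\infty$ with $K\le N^\kappa$ and $r=o(N^2)$. Then*
$$\inf_{\hat S}\ \sup_{W\in\mathcal L}\ \mathbb E\|\hat S-S^{(1)}\|_\square\asymp\Delta(N,r),$$
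*and this rate is attained using only the signals on the first graph.*

**Proofs of Theorem 2 and Corollary 1.** See Appendix C.

### C. Graphs of Different Sizes

We now allow any number of graphs.

**Theorem 3.** *Fix $q$, and consider a sequence of instances of Problem 1 in which $\min_kN_k\to\infty$ and $\min_kr_k\to\infty$. Then $R\to0$ if and only if*
$$\max_k\frac{r_k}{N_k}+\sum_{k=1}^KN_k^{-m}\longrightarrow\infty\qquad\text{for every integer }m\ge1.\tag{3}$$
*When $N_k=N$ and $r_k=r$, this is equivalent to $r/N+\log K/\log N\to\infty$.*

**Proof of Theorem 3.** See Appendix C.

Consistency therefore requires either a graph with enough signals to suffice on its own or a superpolynomial number of graphs.

### D. Testing Between Two Graphons

The next result identifies what each power of $N$ buys. For graphons at positive cut distance, let
$$\gamma(W,W')=\min\{\operatorname{cyc}(F):\ F\text{ connected},\ t(F,W)\ne t(F,W')\}.$$

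**Theorem 4.** *Suppose in addition that $\phi$ is a polynomial with no real zero. Fix $\rho>0$, and let $q=1$, $N_k=N$, and $r_k=\lceil\rho N\rceil$. There is $\epsilon_0=\epsilon_0(\rho,\phi)>0$ with the following property. Fix any two graphons $W,W'$ with values in $[\frac12-\epsilon_0,\frac12+\epsilon_0]$ and with $\gamma=\gamma(W,W')\ge1$. As $N\to\infty$, a test between them with vanishing error probabilities exists if and only if*
$$K/N^{\gamma-1}\longrightarrow\infty.$$
*The graphons in (2) have $\gamma=m+1$, so every positive integer exponent occurs.*

**Proof of Theorem 4.** See Appendix C.

### E. Assumptions

**Problem assumptions.** Revealing $\phi$ can only help the estimator, so the lower bounds remain valid when the filter is unknown, as it is in [1]. They also hold for losses that dominate the cut distance, such as the $L^2$ error. They do not cover graphs that share a node set.

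**Graph signal model.** The extra condition in Theorem 4 holds for polynomial filters observed with any positive amount of white measurement noise. Our rates are specific to the normalization in (1).

**Graphon structure.** The twins are trigonometric polynomials. For fixed $q$ and small enough $\epsilon$, they satisfy any given positive bound on the thin-plate penalty used in [1], so this smoothness prior does not remove the obstruction. Since the bounds concern the worst case, they are compatible with the gains reported in [1] for particular graphons.

## V. Algorithm Development

### A. Pooled Covariance Inversion

Let $N_k=N$ and $r_k=r$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(\phi(\lambda))=\lambda$ on $[-1,1]$. Sort the nodes of each graph by their observed points, average $xx^\top$ over all $Kr$ signals to obtain $\hat C$, and return $\hat T=N\psi(\hat C)$.

**Proposition 1.** *Let $W\in\mathcal L$, and suppose every observed point is within $\eta\ge0$ of its latent point. Then, for each $k$ and with the nodes sorted as above,*
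$$\mathbb E\,\delta_\square(\hat T,W)+\mathbb E\|\hat T-S^{(k)}\|_\square\lesssim\eta+\Delta(N,Kr).$$
*If $K=1$, the term $\eta$ can be omitted and no latent information is needed.*

### B. Subgraph Densities from Signals

The second estimator ignores the latent points. It estimates subgraph densities, which can be averaged across graphs of different sizes without aligning them.

**Proposition 2.** *Fix a connected graph $F$ and $\xi>0$. There is an integer $n$ such that, whenever $N,r\ge n$, some statistic $\hat t$ of the signals on one graph satisfies*
$$|\mathbb E\hat t-t(F,W)|\le\xi,\qquad\mathbb E\hat t^{\,2}\lesssim(1+N/r)^n\,N^{\max\{\operatorname{cyc}(F)-1,\,0\}}$$
*for every graphon $W$.*

**Proofs of Propositions 1 and 2.** See Appendix B.

## VI. Robust Estimation under Additive Noise

We now replace (AS2) by the additive model $\bar\zeta_i=\zeta_i+\omega_i$ of [1, Sec. VI]. The errors $\omega_i$ are i.i.d. and independent of everything else. They have a fixed, known density $\nu\in C^\infty(\mathbb R)$ whose derivatives are all integrable. Gaussian noise of any fixed positive variance qualifies.

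**Theorem 5.** *Fix $\kappa>0$ and $0<\alpha\le1/2$, and let $N_k=N$, $r_k=r$, and $K\le N^\kappa$. Under additive noise, for all sufficiently large $N$,*
$$R\gtrsim\min\{N^{-\alpha},\Delta(N,r)\}.$$
*Consequently, $R\asymp\Delta(N,r)$ whenever $r\ge N^{1+2\alpha}$.*

**Proof of Theorem 5.** See Appendix D.

For $r=O(N)$, this rules out every polynomial rate of convergence. Unlike Theorem 2, it does not rule out consistency.

## VII. Conclusion and Future Work

In the model studied here, the worst-case benefit of a shared graphon depends on the precision of the latent points. Exact points allow signals to be pooled across graphs. Points rounded to a fixed grid leave polynomially many graphs with the same rate as one.

Two questions remain open. The constant in the lower bound of Theorem 2 decreases with $\kappa$, as Theorem 3 shows it must, and we have not determined how quickly. We also do not know whether (3) is sufficient when the number of signals per graph stays bounded. Our proof of its necessity does cover that case.

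## Appendix A: Proof of Theorem 1

We use the following standard facts.

- **(F1)** [21, Sec. 4.4] A standard Gaussian $N\times r$ matrix has norm $O(\sqrt{N+r})$ with probability $1-O(\mathrm e^{-N})$.
- **(F2)** [21, Sec. 4.4] A symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered, and in $[-1,1]$ has norm $O(\sqrt N)$, both in expectation and with probability $1-O(\mathrm e^{-N})$. Hence the same holds for $S-T$, where $T_{ij}=W(\zeta_i,\zeta_j)$ for all $i,j$.
- **(F3)** [22, Ch. 2] We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le1-\frac12\mathrm e^{-\mathrm{KL}}$.

An *edge channel* is a pair of probability densities $u_0,u_1$ with respect to a common measure. Given $S$, it outputs independent variables $Y_{ij}\sim u_{S_{ij}}$ for $i<j$. Its *strength* is
$$\theta=\int\frac{(u_1-u_0)^2}{u_0+u_1}\le2.$$

Lemma 1 generates the signals from a weak edge channel, and Lemma 2 bounds what such a channel reveals. Lemma 3 reduces smooth filters to polynomial ones, and Lemma 4 combines the three.

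**Lemma 1 (Simulation of signals).** *Fix $L\ge1$ and $\Lambda,\sigma>0$. Let $\varphi$ be a polynomial of degree $2L$ with coefficients bounded by $\Lambda$, such that $\varphi(\lambda)\ge\sigma^2\sum_{\ell=0}^{L-1}\lambda^{2\ell}$ on $\mathbb R$. For all $N$ and $r$, there are an edge channel of strength $\theta\lesssim(N+r)/N^2$ and a randomized map of its output with the following property. For every $S$, the result of the map is within total variation $O(\mathrm e^{-N})$ of $r$ independent $\mathcal N(0,\varphi(A))$ signals. The constants depend only on $L,\Lambda,\sigma$.*

**Proof.** A polynomial that is nonnegative on $\mathbb R$ is a sum of two squares. Hence
$$\varphi(\lambda)=a(\lambda)^2+b(\lambda)^2+\sigma^2\sum_{\ell<L}\lambda^{2\ell}$$
for real polynomials $a,b$ of degree at most $L$. Their coefficients $a_\ell,b_\ell$ are $O(1)$, because $a^2,b^2\le\varphi$ on $[-1,1]$.

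Take independent standard Gaussian $N\times r$ matrices $\Xi,\Xi',Z_0,\dots,Z_{L-1}$. Set $V_L=a_L\Xi+b_L\Xi'$ and
$$V_\ell=(AV_{\ell+1}+\sigma Z_\ell)+a_\ell\Xi+b_\ell\Xi',\qquad\ell=L-1,\dots,0.\tag{4}$$
Then
$$V_0=a(A)\Xi+b(A)\Xi'+\sigma\sum_{\ell<L}A^\ell Z_\ell$$
has independent $\mathcal N(0,\varphi(A))$ columns. By (F1) and $\|A\|\le1$, there is $\tau=O(N+r)$, not depending on $S$, such that $\max_\ell\|V_\ell\|^2\le\tau$ with probability $1-O(\mathrm e^{-N})$.

Now suppose that we see only the matrices
$$Y^{(\ell)}=A+\sigma\tau^{-1/2}G_\ell,\qquad0\le\ell<L,$$
where the $G_\ell$ are independent $N\times N$ matrices of i.i.d. standard Gaussians. Let $V$ be an $N\times r$ matrix, independent of $G_\ell$, with $\|V\|^2\le\tau$. Let $G'$ be a fresh standard Gaussian $N\times r$ matrix. Given $V$, the matrix
$$Y^{(\ell)}V+\sigma G'(I_r-V^\top V/\tau)^{1/2}$$
is Gaussian with mean $AV$ and independent rows of covariance $\sigma^2I_r$. It can therefore replace the parenthesis in (4).

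We run the recursion in this way, using each $Y^{(\ell)}$ once, and output $0$ if some $\|V_\ell\|^2$ exceeds $\tau$. The result can be coupled with (4) so that the two agree unless this happens.

The diagonals of the $Y^{(\ell)}$ do not depend on $S$, so the map can generate them. For $i<j$, the $2L$ entries $Y^{(\ell)}_{ij},Y^{(\ell)}_{ji}$ form a Gaussian edge channel. After standardizing the noise, its two means are at squared distance $z=2L\tau/(\sigma N)^2$. Therefore
$$\theta\le2\int(\sqrt{u_1}-\sqrt{u_0})^2=4(1-\mathrm e^{-z/8})\le z/2\lesssim(N+r)/N^2.\qquad\blacksquare$$

In Lemmas 2 and 4, the observed points $\bar\zeta_i$ may come from rounding or from additive noise. In both cases their law does not depend on the graphon, and the $\zeta_i$ are independent given $\bar\zeta$. For a set $H$ of node pairs, define
$$\mu_H(U)=\mathbb E\Big[\prod_{ij\in H}U(\zeta_i,\zeta_j)\ \Big|\ \bar\zeta\Big].$$

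**Lemma 2 (Percolation).** *Fix $m\ge0$. Let $U,U'$ be kernels bounded by $1$ such that*
$$\mathbb E|\mu_H(U)-\mu_H(U')|\le\beta\,v(H)\qquad\text{whenever }\operatorname{cyc}(H)\le m.$$
*Let $Y$ be the output of an edge channel of strength $\theta$. If $0<\epsilon\le1/8$ and $512N\epsilon^2\theta\le1$, then the laws of $(\bar\zeta,Y)$ under $\frac12+\epsilon U$ and $\frac12+\epsilon U'$ satisfy $\mathrm{KL}\lesssim N^{-m}+N\beta$.*

**Proof.** Put $p=1/(16N)$.

*Step 1: one edge.* Generate each edge in two stages. First draw a bit $B_{ij}$ with mean $\frac12+\frac14U(\zeta_i,\zeta_j)$. Then draw $S_{ij}$ with mean $\frac12+2\epsilon(2B_{ij}-1)$. This samples from $\frac12+\epsilon U$, and only the first stage depends on $U$.

If the bit has mean $s$, the channel output has density
$$Q_s=\tfrac12(u_0+u_1)+2\epsilon(2s-1)(u_1-u_0)\ge\tfrac14(u_0+u_1).$$
By (F3),
$$\mathrm{KL}(Q_s\|Q_{s'})\le64\epsilon^2\theta(s-s')^2\le p\,\mathrm{KL}(\mathrm{Bernoulli}(s)\|\mathrm{Bernoulli}(s')).\tag{5}$$

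*Step 2: erasures.* Replace one output $Y_{ij}$ by a variable that equals $B_{ij}$ with probability $p$ and is an erasure symbol otherwise. Condition on $\bar\zeta$ and on all the other outputs, and let $s,s'$ be the conditional means of $B_{ij}$ under the two models. The conditional divergence of this output is the left side of (5) before the replacement and the right side after it. By the chain rule, the total divergence does not decrease.

Replace all outputs in this way, one at a time. We then observe $\bar\zeta$, an independent Erdős–Rényi graph $G(N,p)$, and the bits on its edges. Given $\bar\zeta$, the bits in different components are independent. Thus
$$\mathrm{KL}\le\mathbb E\sum_FD_F,\tag{6}$$
where $F$ ranges over the components of $G(N,p)$ with at least one edge. Here $D_F$ is the divergence between the two conditional laws $P_F,P'_F$ of the bits on $F$.

*Step 3: one component.* If $F$ has $v$ nodes and $e$ edges, then
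$$P_F(b)=2^{-e}\sum_{H\subseteq F}2^{-e(H)}\mu_H(U)\prod_{ij\in H}(2b_{ij}-1).$$
Both $P_F(b)$ and $P'_F(b)$ lie in $[4^{-e},(3/4)^e]$, so $|\log(P_F/P'_F)|\le e\log3\le v^2$. Hence $D_F\le v^2$. Moreover,
$$D_F\le\sum_b(P_F(b)-P'_F(b))\log\frac{P_F(b)}{P'_F(b)}\le v^2\sum_{H\subseteq F}2^{-e(H)}|\mu_H(U)-\mu_H(U')|.$$
If $\operatorname{cyc}(F)\le m$, the expectation of the right side over $\bar\zeta$ is at most $\beta v^3(3/2)^{v+m}$.

*Step 4: counting components.* A component with $v$ nodes and cyclomatic number at least $j$ contains a spanning tree and $j$ further edges. The expected number of such components is therefore at most
$$\binom Nv v^{v-2}v^{2j}p^{v-1+j}\le(\mathrm e/16)^v\,v^{2j}\,p^{j-1}.$$
Use $j=m+1$ for the components with $\operatorname{cyc}(F)>m$ and $j=0$ for the rest. Then (6) is at most
$$p^m\sum_vv^{2m+4}(\mathrm e/16)^v+\frac\beta p\,(3/2)^m\sum_vv^3(3\mathrm e/32)^v.$$
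Both series converge, which proves the claim. $\blacksquare$

**Lemma 3 (Polynomial replacement).** *Fix an integer $J\ge1$. For every $\lambda_*\in[0,1/8]$, there is a polynomial $\varphi$ that satisfies the hypotheses of Lemma 1, with $L,\Lambda,\sigma$ depending only on $\phi$ and $J$, and such that*
$$0\le\varphi(\lambda)-\phi(\lambda)\lesssim\operatorname{dist}(\lambda,\{0,\lambda_*,\tfrac12\})^{2J}\qquad\text{on }[-1,1].$$

**Proof.** Let $\Omega(\lambda)=[\lambda(\lambda-\lambda_*)(\lambda-\frac12)]^{2J}$. Let $P$ be the Hermite interpolant of $\phi$ at the zeros of $\Omega$, counted with multiplicity, so that $\deg P<6J$.

A divided difference of $\phi$ of order $j$ is at most $\sup|\phi^{(j)}|/j!$ in absolute value. By Newton's formula, the coefficients of $P$ are therefore bounded and $|\phi-P|\lesssim\Omega$ on $[-1,1]$, both uniformly in $\lambda_*$. For $|\lambda|\ge1$, we have $\Omega(\lambda)\ge(|\lambda|/2)^{6J}$.

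For a large constant $\Lambda_0=\Lambda_0(\phi,J)$, the polynomial $\varphi=P+\Lambda_0\Omega$ thus satisfies $\varphi\ge\phi$ on $[-1,1]$ and $\varphi\ge\lambda^{6J}$ elsewhere. Take $L=3J$ and $\sigma^2=\min\{1,\min\phi\}/L$. $\blacksquare$

**Lemma 4 (Rank-one pairs).** *Fix $m\ge1$. Let $f_\pm:[0,1]\to[-1,1]$ be measurable, and put $M_d^\pm=\mathbb E[f_\pm(\zeta_1)^d\mid\bar\zeta_1]$. Suppose that, for some $\beta\le N^{-m-1}$,*
$$\mathbb E|M_1^\pm|\le\beta,\qquad\mathbb E|M_d^+-M_d^-|\le\beta\quad(1\le d\le2m).\tag{7}$$
*There is $c_0=c_0(m,\phi)>0$ such that, for $0<\epsilon\le c_0\Delta(N,r)$, the graphons $W_\pm(x,y)=\frac12+\epsilon f_\pm(x)f_\pm(y)$ satisfy $\mathrm{TV}(P_{W_+},P_{W_-})\lesssim N^{-m/2}$.*

**Proof.** Let $U_\pm(x,y)=f_\pm(x)f_\pm(y)$. If $H$ has degrees $d_i$, then
$$\mu_H(U_\pm)=\prod_i\mathbb E[f_\pm(\zeta_i)^{d_i}\mid\bar\zeta_i],$$
and every factor lies in $[-1,1]$.

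Suppose that $H$ is nonempty and $\operatorname{cyc}(H)\le m$. If $H$ has a leaf, then $\mathbb E|\mu_H(U_\pm)|\le\beta$. Otherwise all degrees are at least $2$, and
$$\sum_i(d_i-2)=2(e(H)-v(H))\le2m-2,$$
so all degrees are at most $2m$. In this case we compare the two products factor by factor using (7). In both cases, $\mathbb E|\mu_H(U_+)-\mu_H(U_-)|\le\beta v(H)$.

Take $c_0\le1/64$, so that $\epsilon\le1/8$. By Lemma 2 and (F3), the two laws of $(\bar\zeta,Y)$ are within total variation $O(N^{-m/2})$ for every edge channel with $512N\epsilon^2\theta\le1$.

*Case $r>N^2$.* Here $\Delta(N,r)\le2/\sqrt N$, so the noiseless channel $Y=S$ is allowed. The signals can be generated from $S$, and the claim follows.

*Case $r\le N^2$.* Put $\lambda_*=\epsilon\int f_+^2$. Under either graphon, let $\mathbf f=(f_\pm(\zeta_i))_{i\le N}$, so that $T=\frac12\mathbf 1\mathbf 1^\top+\epsilon\mathbf f\mathbf f^\top$. The nonzero eigenvalues of $T/N$ are those of
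$$\begin{pmatrix}1/2&\sqrt{\epsilon/2}\ \mathbf 1^\top\mathbf f/N\\ \sqrt{\epsilon/2}\ \mathbf 1^\top\mathbf f/N&\epsilon\,\mathbf f^\top\mathbf f/N\end{pmatrix}.$$
By (7), we have $|\int f_\pm|\le\beta$ and $|\int f_+^2-\int f_-^2|\le\beta$. Hoeffding's inequality, (F2), and Weyl's inequality now show that, with probability $1-O(\mathrm e^{-\sqrt N/2})$, every eigenvalue of $A$ is within $O(N^{-1/4})$ of $\{0,\lambda_*,\frac12\}$.

Take $\varphi$ from Lemma 3 with $J=m+3$. This is the same polynomial for both graphons. On the event above, $\|\phi(A)-\varphi(A)\|\lesssim N^{-J/2}$. These two covariances commute, and their eigenvalues lie between positive constants. Hence the corresponding laws of $r$ signals have divergence $O(rN\cdot N^{-J})=O(N^{-m})$. Replacing $\phi$ by $\varphi$ therefore changes each of $P_{W_\pm}$ by $O(N^{-m/2})$ in total variation.

By Lemma 1, the signals with covariance $\varphi(A)$ can be generated, up to error $O(\mathrm e^{-N})$, from an edge channel with $\theta\lesssim(N+r)/N^2$. Since $r\le N^2$, we have $N\theta\Delta(N,r)^2\lesssim1$. This channel is therefore allowed once $c_0$ is small enough. Data processing and the triangle inequality finish the proof. $\blacksquare$

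**Completion of the proof of Theorem 1.** Take $f_\pm(x)=g_\pm(qx)$. Given a rounded point, $q\zeta_i$ is uniform modulo $1$, so $M_d^\pm=\int_0^1g_\pm^d$. We have $\int g_\pm=0$ and $\int g_\pm^2=1/4$. The binomial theorem gives
$$\int g_+^d-\int g_-^d=2^{1-d}\sum_{j\text{ odd}}\binom dj\int_0^1\cos^{d-j}(2\pi x)\cos^j(2\pi(2m+1)x)\,dx.\tag{8}$$

For odd $j$, the second factor in the integral contains only frequencies that are odd multiples of $2m+1$. The first contains only frequencies of size at most $d-1$. Thus (8) vanishes for $d\le2m+1$. Lemma 4 applies with $\beta=0$ and gives the bound on total variation.

Powers of a cosine have nonnegative Fourier coefficients, so every term in (8) is nonnegative. For $d=2m+2$, the term $j=1$ is positive.

Let $F_m$ consist of $m+1$ triangles sharing one node. Then
$$t(F_m,U_\pm)=\Big(\int f_\pm^{2m+2}\Big)\Big(\int f_\pm^2\Big)^{2m+2}.\tag{9}$$
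These two densities differ by a positive amount that depends only on $m$. The counting lemma gives $\delta_\square(W_+,W_-)=\epsilon\,\delta_\square(U_+,U_-)\gtrsim\epsilon$. $\blacksquare$

## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $W_N$ be the matrix with entries $W(i/N,j/N)$, so that $\|W_N-W\|_\square\le2/N$.

Moving every point by at most $\eta$ moves every order statistic by at most $\eta$. After sorting, node $i$ therefore satisfies $|\zeta_i-i/N|\le2\eta+d_N$, where $d_N$ is the Kolmogorov distance between the empirical law of the latent points and the uniform law. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb Ed_N\lesssim N^{-1/2}$. With (F2) and the Lipschitz property, we obtain
$$\mathbb E\|S^{(k)}-W_N\|/N\lesssim\eta+N^{-1/2}.\tag{10}$$
Sorting by the true points corresponds to $\eta=0$. Since $\delta_\square$ ignores the order of the nodes, it follows that
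$$\mathbb E\,\delta_\square(S^{(k)},W)\lesssim N^{-1/2}.\tag{11}$$

If $Kr<N$, the proposition holds because $\psi$ is bounded and $\Delta(N,Kr)\ge1/\sqrt2$. Assume that $Kr\ge N$, and condition on the sorted graphs. Then $\hat C$ has mean $\bar C=K^{-1}\sum_k\phi(S^{(k)}/N)$. For a unit vector $w$, Bernstein's inequality for independent subexponential variables gives
$$\Pr(|w^\top(\hat C-\bar C)w|>s)\le2\exp(-cKr\min\{s,s^2\})$$
with $c=c(\phi)>0$. A union bound over a $1/4$-net of size $9^N$ yields
$$\mathbb E\|\hat C-\bar C\|\lesssim\sqrt{N/(Kr)}.\tag{12}$$

Every $h\in C_c^\infty(\mathbb R)$ satisfies $\|h(M)-h(M')\|\le c_h\|M-M'\|$ for symmetric matrices of any size. This follows from Fourier inversion and $\|\mathrm e^{\mathrm isM}-\mathrm e^{\mathrm isM'}\|\le|s|\,\|M-M'\|$. Applying it to $\psi$ and to a smooth extension of $\phi$, we get
$$\frac{\|\hat T-W_N\|}N\lesssim\|\hat C-\phi(W_N/N)\|\lesssim\|\hat C-\bar C\|+\frac1K\sum_k\frac{\|S^{(k)}-W_N\|}N.$$
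The first claim now follows from (10) and (12).

If $K=1$, then $\psi(\bar C)=S^{(1)}/N$, so $\|\hat T-S^{(1)}\|/N\lesssim\|\hat C-\bar C\|$ for any order of the nodes. The second claim follows from (11) and (12). $\blacksquare$

**Proof of Proposition 2.** We may assume that $F$ has an edge.

*Step 1: entrywise inversion of the filter.* The rows of $A$ have Euclidean norm at most $N^{-1/2}$. Hence every bounded function $s$ on $[-1,1]$ satisfies
$$|[NA\,s(A)\,A]_{ij}|\le\sup|s|.\tag{13}$$
Let $D=N(C-\phi(0)I)$. Writing $\phi(\lambda)-\phi(0)=\phi'(0)\lambda+\lambda^2s(\lambda)$ and applying (13) shows that all entries of $D$ are $O(1)$.

The inverse function of $\phi-\phi(0)$ has the form $y/\phi'(0)+y^2u(y)$ with $u$ continuous. Approximate $u$ uniformly by a polynomial. Since $|\phi(\lambda)-\phi(0)|\lesssim|\lambda|$, this gives, for any $\xi'>0$, a polynomial $P(y)=\sum_{\ell\ge1}P_\ell y^\ell$ such that
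$$|P(\phi(\lambda)-\phi(0))-\lambda|\le\xi'\lambda^2\qquad\text{on }[-1,1].$$
By (13), the matrix $\tilde S=\sum_\ell P_\ell N^{1-\ell}D^\ell$ is entrywise within $\xi'$ of $S$. Fix $\xi'$ so that $(1+\xi')^{e(F)}-1\le\xi/2$. Then $|t(F,\tilde S)-t(F,S)|\le\xi/2$.

Expanding the product over the edges of $F$ gives
$$t(F,\tilde S)=\sum_{F'}\alpha_{F'}\,t(F',D).$$
The sum runs over finitely many subdivisions $F'$ of $F$, and the coefficients do not depend on $N$ or $S$. Let $n$ be at least the number of nodes and the number of edges of every such $F'$.

*Step 2: the statistic.* For each $F'$, assign disjoint groups of $\lfloor r/n\rfloor$ signals to its edges. Let $\hat C^{ab}$ be the average of $xx^\top$ over the group of the edge $ab$. Define
$$\hat t_{F'}=\operatorname*{avg}_{\pi}\prod_{ab\in F'}N\hat C^{ab}_{\pi(a)\pi(b)},\qquad\hat t=\sum_{F'}\alpha_{F'}\hat t_{F'},$$
where $\pi$ ranges over the injections of the nodes of $F'$ into $\{1,\dots,N\}$.

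Non-injective maps form an $O(1/N)$ fraction of all maps. Therefore $\mathbb E[\hat t_{F'}\mid S]=t(F',D)+O(1/N)$ and $\mathbb E\,t(F,S)=t(F,W)+O(1/N)$. The bias of $\hat t$ is at most $\xi/2+O(1/N)$, which is at most $\xi$ after increasing $n$.

*Step 3: the second moment.* For $i\ne j$ and $k\ne l$, the Gaussian fourth-moment formula gives
$$\mathbb E[N^2\hat C^{ab}_{ij}\hat C^{ab}_{kl}\mid S]=D_{ij}D_{kl}+\frac{N^2}{\lfloor r/n\rfloor}(C_{ik}C_{jl}+C_{il}C_{jk}).$$
The entries of $C$ are $O(1)$ on the diagonal and $O(1/N)$ off it. This expression is therefore $O(1+N/r)$ if $\{i,j\}\ne\{k,l\}$, and $O(N(1+N/r))$ otherwise.

Let $\pi,\pi'$ be independent uniform injections. If they send each edge of a set $H\subseteq F'$ to the same pair, then they send the nodes of $H$ to the same set. This has probability $O(N^{-v(H)})$. Since the groups are independent given $S$,
$$\mathbb E\hat t_{F'}^{\,2}\lesssim(1+N/r)^n\sum_{H\subseteq F'}N^{e(H)-v(H)}.$$
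The empty set contributes $1$. Every other $H$ has $e(H)-v(H)\le\operatorname{cyc}(F')-1=\operatorname{cyc}(F)-1$. Summing over the finitely many $F'$ proves the bound. $\blacksquare$

## Appendix C: Proofs of Theorems 2–4 and Corollary 1

For any $W_+,W_-\in\mathcal L$, the triangle inequality gives the two-point bound
$$R\ge\tfrac12\,\delta_\square(W_+,W_-)\Big(1-\sum_k\mathrm{TV}_k\Big),\tag{14}$$
where $\mathrm{TV}_k$ is the distance between the two laws of the data from graph $k$.

**Proof of Theorem 2.** Take the twins (2) with an integer $m>2\kappa$ and
$$\epsilon=\min\{c_0\Delta(N,r),\ 1/(2\pi(m+1)q)\}.$$
They belong to $\mathcal L$. By Theorem 1, $\sum_k\mathrm{TV}_k\lesssim N^{\kappa-m/2}$, so this sum is at most $1/2$ for large $N$. The lower bound follows from (14).

For the upper bounds, apply Proposition 1 to all graphs with $\eta=1/q$, to the first graph alone, and, for exact points, to all graphs with $\eta=0$. $\blacksquare$

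**Proof of Corollary 1.** The upper bound is Proposition 1 applied to the first graph.

For the lower bound, symmetrize $\hat S$, which does not increase its error, and use it as an estimator of $W$. By (11),
$$R\le\sup_W\mathbb E\|\hat S-S^{(1)}\|_\square+O(N^{-1/2}).$$
Since $r=o(N^2)$, we have $N^{-1/2}=o(\Delta(N,r))$, and Theorem 2 gives the claim. $\blacksquare$

**Proof of Theorem 3.** *Necessity.* Suppose that (3) fails for some $m$. Along a subsequence, both $\max_kr_k/N_k$ and $\sum_kN_k^{-m}$ are bounded. All the $\Delta(N_k,r_k)$ are then bounded below by a positive constant.

Take the twins (2) with $2m+2$ in place of $m$ and with a small fixed $\epsilon$. They belong to $\mathcal L$, and Theorem 1 gives
$$\sum_k\mathrm{TV}_k\lesssim\sum_kN_k^{-m-1}\le\frac{\sum_kN_k^{-m}}{\min_kN_k}\longrightarrow0.$$
By (14), $R$ stays bounded away from zero along the subsequence.

*Sufficiency.* Fix $\delta>0$, and take $\xi$ and $\mathcal F$ from the inverse counting lemma. By Proposition 2, there is an integer $m$ such that, eventually, every graph $k$ and every $F\in\mathcal F$ have a statistic with bias at most $\xi/8$ and second moment at most $N_k^m$.

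Average these statistics over $k$ with weights proportional to $N_k^{-m}$. Each average has variance at most $1/\Sigma$, where $\Sigma=\sum_kN_k^{-m}$. By Chebyshev's inequality, all the averages are within $\xi/4$ of the true densities with probability $1-O(1/\Sigma)$.

Fix finitely many graphons whose density vectors on $\mathcal F$ form a $\xi/4$-net, in the maximum norm, of all such vectors. Output the one closest to the averages. On the event above, its densities are within $\xi$ of those of $W$. Hence $R\le\delta+O(1/\Sigma)$.

Applying Proposition 1 to the graph with the largest ratio $r_k/N_k$ also gives
$$R\lesssim(\max_kr_k/N_k)^{-1/2}+(\min_kN_k)^{-1/2}.$$
Under (3), the smaller of these two bounds has limit superior at most $\delta$. Since $\delta$ was arbitrary, $R\to0$. $\blacksquare$

**Proof of Theorem 4.** *Sufficiency.* Choose a connected $F$ with $\operatorname{cyc}(F)=\gamma$ and $t(F,W)\ne t(F,W')$. Apply Proposition 2 with $\xi$ equal to a quarter of the gap between these densities, and average the statistic over the $K$ graphs. The two means of the average differ by at least $2\xi$, and its variance is $O(N^{\gamma-1}/K)$. Thresholding at the midpoint of the two densities has vanishing error when $K/N^{\gamma-1}\to\infty$.

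*Necessity.* The polynomial $\phi$ is nonconstant and positive on $\mathbb R$, so it satisfies the hypotheses of Lemma 1 for some $L,\Lambda,\sigma$. The resulting channel has $\theta=O(1/N)$. Choose $\epsilon_0\le1/8$ so that $512N\epsilon_0^2\theta\le1$ for all $N$. Write $W=\frac12+\epsilon_0U$ and $W'=\frac12+\epsilon_0U'$.

Since $q=1$, we have $\mu_H(U)=t(H,U)$. Expanding $U=(W-\frac12)/\epsilon_0$ expresses this as a polynomial in the $W$-densities of connected subgraphs of $H$. Hence $\mu_H(U)=\mu_H(U')$ whenever $\operatorname{cyc}(H)\le\gamma-1$. By Lemma 2 with $\beta=0$, the channel outputs of all $K$ graphs have divergence $O(KN^{1-\gamma})$.

Suppose that $K/N^{\gamma-1}$ is bounded along a subsequence. By (F3), the total variation between the channel outputs stays bounded away from $1$. Passing to the signals adds at most $O(K\mathrm e^{-N})=o(1)$. Thus no test has vanishing error.

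*The twins.* By Appendix A, $t(H,U_+)=t(H,U_-)$ whenever $\operatorname{cyc}(H)\le m$. Expanding $W_\pm=\frac12+\epsilon U_\pm$ shows that $\gamma\ge m+1$. Every proper edge subset of $F_m$ has cyclomatic number at most $m$, so
$$t(F_m,W_+)-t(F_m,W_-)=\epsilon^{e(F_m)}\big(t(F_m,U_+)-t(F_m,U_-)\big)\ne0.$$
Hence $\gamma=m+1$. $\blacksquare$

## Appendix D: Proof of Theorem 5

Fix an integer $m>2\kappa$ and a nonzero $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$. Put $q=\lceil N^\alpha\rceil$ and $f_\pm(x)=\chi(x)g_\pm(qx)$.

Let $G$ be a fixed $1$-periodic trigonometric polynomial with mean zero, and fix integers $d,j\ge1$. Then
$$\mathbb E\Big|\mathbb E[\chi(\zeta_1)^dG(q\zeta_1)\mid\bar\zeta_1]\Big|=\int_{\mathbb R}\Big|\int_0^1\chi(x)^dG(qx)\,\nu(y-x)\,dx\Big|\,dy\lesssim q^{-j}.$$
The last step integrates by parts $j$ times in $x$. There are no boundary terms because $\chi$ has compact support, and the integral over $y$ is bounded because the derivatives of $\nu$ are integrable.

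Apply this with $G=g_\pm$ and $d=1$. Apply it also with $G=g_+^d-g_-^d$ for $d\le2m$, which has mean zero by (8). Taking $j>(m+1)/\alpha$ shows that (7) holds with $\beta=N^{-m-1}$ for all large $N$.

Since $|f_\pm'|\lesssim q$, we can choose $\epsilon\asymp\min\{N^{-\alpha},\Delta(N,r)\}$ so that the graphons $W_\pm(x,y)=\frac12+\epsilon f_\pm(x)f_\pm(y)$ lie in $\mathcal L$ and Lemma 4 applies. Then $\sum_k\mathrm{TV}_k\lesssim N^{\kappa-m/2}\to0$.

By the Riemann–Lebesgue lemma, $\int f_\pm^d\to\int\chi^d\int g_\pm^d$ as $q\to\infty$. The gap between the densities (9) therefore stays bounded away from zero, and the counting lemma gives $\delta_\square(W_+,W_-)\gtrsim\epsilon$. The lower bound follows from (14).

If $r\ge N^{1+2\alpha}$, then $\Delta(N,r)\le2N^{-\alpha}$. Proposition 1 applied to one graph gives the matching upper bound. $\blacksquare$
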